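\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\est}[1]{\langle #1\rangle}
\newcommand{\mnot}{\mathord{\sim}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ez}{\varepsilon_0}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\ctrue}{\mathsf{true}}
\newcommand{\cfalse}{\mathsf{false}}

\title{Truth Levels as Turing Jumps: The Minimum Model Semantics of Definitional Higher-order Datalog with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum model semantics of Charalambidis, \'Esik and Rondogiannis interprets higher-order logic programs with negation over $\kappa$ levels of truth and falsity, where the ordinal $\kappa>0$ may be chosen freely. We determine, for every $\kappa$, the degree of unsolvability of this semantics on definitional Datalog programs. These are the programs, of arbitrary type order, that have no function symbols and no quantifiers over predicates. Whether a query is true, false or undefined is decidable exactly when $\kappa$ is finite or $\kappa\geq\ez$. For $\kappa=\omega+\alpha<\ez$, the question whether a query is defined is $\Sigma^0_{1+\alpha}$-complete for even $\alpha$ and $\Pi^0_{1+\alpha}$-complete for odd $\alpha$, already for a fixed program with a database as input. For $\kappa\geq\ez$, the exact truth value of a query is neither computable nor arithmetical: finding it is Turing equivalent to the $\ez$-th jump of the empty set.
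\end{abstract}

\section{Introduction}
Charalambidis, \'Esik and Rondogiannis~\cite{CER14} proved that every higher-order logic program with negation has a minimum model over the infinite-valued logic of~\cite{RW05}. This logic has a true value $T_\alpha$ and a false value $F_\alpha$ for each $\alpha<\kappa$, and an undefined value $0$. Their theorems are valid whichever ordinal $\kappa>0$ is chosen. They conclude by proposing that the semantics be implemented, and they name higher-order Datalog with negation as a candidate. Behind this proposal lies a basic question: can the minimum model of a function-free program be computed?

A first-order Datalog program has a finite grounding and uses finitely many truth values. At higher types this is no longer so. Consider the program:
\[
\begin{array}{l}
\mbox{\tt up(X):-X.}\\
\mbox{\tt up(X):-up(not not X).}\\
\mbox{\tt p:-up(false).}
\end{array}
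\]
The value of {\tt p} is the least upper bound of $F_0,F_2,F_4,\ldots$ It is $F_\omega$ if $\kappa>\omega$, and it is $0$ if $\kappa=\omega$. Thus the answer to a query depends on $\kappa$, even if the program mentions no individuals.

We answer the question for {\em definitional} Datalog programs, in which predicates of any type may be passed as arguments but only individuals may be quantified. This fragment looks especially suitable for implementation, since each of its quantifiers ranges over a finite set. Let $\ez$ be the least ordinal $\alpha$ with $\omega^\alpha=\alpha$. The paper makes two main contributions:
\begin{itemize}
\item We classify query answering in this fragment for every $\kappa$. It is decidable for finite $\kappa$. At $\kappa=\omega$, every recursively enumerable language is the set of inputs on which some program makes its goal true. From then on each further level adds one Turing jump: with $\omega+\alpha<\ez$ levels, programs capture level $1+\alpha$ of the hyperarithmetical hierarchy (Theorem~\ref{capture}). At $\kappa=\ez$ the problem becomes decidable again, and it remains so for all larger $\kappa$ (Corollary~\ref{classification}).

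\item We show that a large $\kappa$ does not make the minimum model itself computable. For $\kappa\geq\ez$, finding the exact value of a propositional constant of such a program has Turing degree $\emptyset^{(\ez)}$. So does testing whether two constants have the same value (Theorem~\ref{degree}).
\end{itemize}
We place no bound on type order, and the type order of our programs grows with the level to be reached.

The expressive power of higher-order Datalog has been studied under two-valued and three-valued semantics~\cite{CNR19,CKNR25,CKR26}. There, a fixed program always has elementary data complexity. Arithmetical and hyperarithmetical classifications are classical for first-order programs {\em with} function symbols~\cite{AB90,BMS95}, where terms provide unbounded data that can be compared. Our programs have no such data. Indeed, by Theorem~\ref{epsilon} it is decidable whether a query becomes true or false at {\em some} level. All the difficulty lies in the level at which this happens.

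The upper bounds adapt known methods. We first relate the minimum model to a grounding semantics in the style of~\cite{Bez99,RS18}, using a logical relation as in~\cite{Plo77}; for programs without negation such a comparison appears in~\cite{CRS15}. Decidability for large $\kappa$ is then closely related to Ong's theorem on recursion schemes~\cite{Ong06}. Our proof borrows from~\cite{KO09,SW15} the idea of supplying an argument once for each priority, and it obtains the bound $\ez$ from Tait's normalization theorem~\cite{Tai65}. Related bounds for linear orders are due to Bloom and \'Esik~\cite{BE10} and to Braud and Carayol~\cite{BC10}.

The main new work is in the lower bounds. Their first step copies a word by repeatedly selecting from the previous copy. Uezato~\cite{Uez26} uses selection through continuations, together with the fact that a lost name cannot return, to simulate bounded counters in recursion schemes. The principle that a bounded faulty computation is eventually exact is familiar from lossy counter machines~\cite{May03}. For {\em safe} recursion schemes, bounded-cost questions of the kind that we use are decidable~\cite{BCCP20}; our clauses do not satisfy the safety restriction.

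The next section explains the construction informally. Sections~\ref{language} and~\ref{hierarchy} give the background, Sections~\ref{upper} and~\ref{lower} develop the upper and lower bounds, and Section~\ref{main} combines them. All proofs are in the appendices.

\section{An Intuitive Overview of the Construction}
Think of $F_\alpha$ as a cost of $\alpha$. On false values, disjunction takes the larger cost, conjunction takes the smaller one, and double negation adds two. A recursion that never passes through a negation costs nothing by itself. A program built from these operations therefore describes a player who chooses conjuncts forever and tries to keep the costs she meets bounded.

The first step forces this player to write the same word again and again. She attaches two numbers to each letter. The first numbers must increase along the word, and the second ones must decrease. To write a letter, she selects an equal letter of the previous word and inherits its two numbers as lower bounds. An exact copy leaves all the numbers unchanged, whereas any other outcome uses up part of a resource that is finite under any bound on the cost. If the cost is bounded, the words are therefore eventually equal. By letting different grammars generate the words in turn, we test whether context-free languages intersect. In this way membership in a recursively enumerable set becomes the difference between a finite cost and the cost $\omega$.

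The second step widens this gap. The player's program works at every type, with an arbitrary operator in place of double negation. It then acts as an iterator that applies the operator $\nu$ times, where $\nu$ is finite or $\omega$. Applying such iterators to one another yields $\nu^\nu$, $\nu^{\nu^\nu}$, and so on. These costs remain finite in the first case and approach $\ez$ in the second. For any $\kappa$ with $\omega\leq\kappa<\ez$, we thus obtain a test that succeeds at a finite level or does not succeed before $\kappa$.

The third step places quantifiers over such tests. An infinite disjunction is true if some member is true, and it is false only if all members are false. A negation switches between these two readings at the price of one level. This is why levels correspond to Turing jumps. The process ends at $\ez$ because no program of the fragment can postpone an answer that long.

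\section{The Language and Its Minimum Model Semantics}\label{language}
We use the language $\mathcal H$ of~\cite{CER14}. Its predicate types are $\pi::=o\mid\rho\to\pi$ and its argument types are $\rho::=\iota\mid\pi$. Expressions are formed from variables, constants, $\ctrue$ and $\cfalse$ by application, $\lambda$-abstraction, $\wedge$ and $\vee$ at any predicate type, negation $\mnot$ at type $o$, equality $\approx$ of individuals, and $\exists$. A clause has the form $p\leftarrow E$, with $E$ closed. We write $p\,\bar V\leftarrow E$ for $p\leftarrow\lambda\bar V.E$.

\begin{definition}
A {\em definitional Datalog program} is a finite set of clauses in which no function symbol occurs and every quantifier binds a variable of type $\iota$. A {\em sentence} of the program is a closed expression of type $o$ over its constants that obeys the same restrictions.
\end{definition}

From now on, ``program'' always has this meaning. The Herbrand universe $U_\PP$ of a program $\PP$ is finite and nonempty. For $\kappa>0$, the chain $V_\kappa$ of truth values is
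\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0\qquad(\alpha<\kappa).
\]
The values $T_\alpha$ are called {\em true} and the values $F_\alpha$ {\em false}. Both have {\em order} $\alpha$, and $0$ has order $+\infty$. We read $T_\alpha$ and $F_\alpha$ as $0$ when $\alpha\geq\kappa$. The constants $\ctrue$ and $\cfalse$ denote $T_0$ and $F_0$, and equality takes these two values. Conjunction is the pointwise minimum, while $\vee$ and $\exists$ are pointwise least upper bounds. Negation is given by $\mnot T_\alpha=F_{\alpha+1}$, $\mnot F_\alpha=T_{\alpha+1}$ and $\mnot0=0$.

For $\alpha<\kappa$, the relation $x\sqsubseteq_\alpha y$ holds in two cases. Either $x=y$ and this value has order less than $\alpha$; or both have order at least $\alpha$, $x=T_\alpha$ implies $y=T_\alpha$, and $y=F_\alpha$ implies $x=F_\alpha$. This preorder extends pointwise to functions and interpretations. Its equivalence is $=_\alpha$ and its strict part is $\sqsubset_\alpha$. We write $x\sqsubseteq y$ if $x=y$ or $x\sqsubset_\alpha y$ for some $\alpha$. We say that $x$ and $y$ {\em agree below} $\alpha$ if $x=_\beta y$ for all $\beta<\alpha$.

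The type $\iota\to\pi$ denotes all functions from $U_\PP$ to $\sem\pi$. The type $\pi_1\to\pi_2$ denotes the functions that preserve every $\sqsubseteq_\alpha$. The operator $T_\PP$ sends an interpretation $I$ to the one that assigns to $p$ the least upper bound of the values $\sem E(I)$ of its clause bodies. We need three facts from~\cite[Theorems 1 and 3, Lemmas 2--5 and their proofs]{CER14}.
\begin{description}
\item[(P1)] The meaning of an expression preserves every $\sqsubseteq_\alpha$, as a function of the interpretation and of the values of its free predicate variables.
\item[(P2)] Among the interpretations that agree below $\alpha$ with a given one, every set has a $\sqsubseteq_\alpha$-least upper bound, which is computed pointwise.
\item[(P3)] The minimum model $M_\PP^\kappa$ is a fixed point of $T_\PP$, and $M^\kappa_\PP\sqsubseteq I$ whenever $T_\PP(I)\sqsubseteq I$.
\end{description}
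For a sentence $A$, we abbreviate $\sem A(M^\kappa_\PP)$ to $M_\PP^\kappa(A)$.

\section{The Hyperarithmetical Hierarchy below $\ez$}\label{hierarchy}
Ordinals below $\ez$ are written in Cantor normal form. We put $\theta_0=\omega$ and $\theta_{n+1}=\omega^{\theta_n}$, so that $\ez=\sup_n\theta_n$. An ordinal $\lambda+n$, with $\lambda$ zero or a limit and $n$ finite, has the parity of $n$.

\begin{definition}
A {\em code} of level $\alpha<\ez$ consists of $\alpha$ and an index, as follows.
\begin{enumerate}
\item If $\alpha=0$, the index is that of a Turing machine. The code is true if the machine halts.
\item If $\alpha$ is odd, the index is that of a computable infinite sequence of codes of level $\alpha-1$. The code is true if all of them are true.
\item If $\alpha>0$ is even, the index is that of a computable infinite sequence of codes of odd levels less than $\alpha$. The code is true if one of them is true.
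\end{enumerate}
The class $\Gamma_\alpha$ consists of the sets $\{x:\varphi_x\text{ is true}\}$, where $x\mapsto\varphi_x$ is a computable map to codes of level $\alpha$.
\end{definition}

We use the following standard facts, with the indexing of~\cite{AK00}. The class $\Gamma_\alpha$ is $\Sigma^0_{1+\alpha}$ for even $\alpha$ and $\Pi^0_{1+\alpha}$ for odd $\alpha$, and it has many-one complete sets. It contains all earlier classes and is closed under finite unions and intersections. It is closed under existential number quantification for even $\alpha$, and under universal number quantification for odd $\alpha$. All of this is uniform. Finally, $\emptyset^{(\ez)}$ is the effective join of the iterated jumps $\emptyset^{(\alpha)}$ for $\alpha<\ez$. It decides the truth of every code uniformly, and each question of membership in it can be computably translated into a code of even level.

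\section{Upper Bounds through Unfolding}\label{upper}
Fix a program $\PP$. Without changing any meaning, we replace each quantifier by a finite disjunction and expand the higher-type connectives pointwise. We also merge clauses, so that each predicate constant $p$ has exactly one clause $p\leftarrow E_p$; an empty disjunction is $\lambda\bar V.\cfalse$. We identify a closed equality with $\ctrue$ or $\cfalse$. There are two kinds of {\em steps}, namely $\beta$-steps and unfolding steps:
\[
(\lambda V.E)\,G\,\bar G\ \to\ E[G/V]\,\bar G,\qquad\qquad p\,\bar G\ \to\ E_p\,\bar G .
\]
Every sentence either admits exactly one step or has one of the forms $\ctrue$, $\cfalse$, $B\wedge C$, $B\vee C$ and $\mnot B$. The next definition applies the stages of~\cite{RW05} to sentences.

\begin{definition}\label{stages}
Let $\TT_{<\gamma}=\bigcup_{\beta<\gamma}\TT_\beta$ and $\FF_{<\gamma}=\bigcup_{\beta<\gamma}\FF_\beta$, where the sets $\TT_\gamma$ and $\FF_\gamma$ are defined by recursion on $\gamma$.
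\begin{itemize}
\item $\TT_\gamma$ is the least set that contains $\ctrue$, every $\mnot B$ with $B\in\FF_{<\gamma}$, every sentence that steps to a member, every conjunction of two members, and every disjunction with a member as a disjunct.
\item $\FF_\gamma$ is the greatest set each of whose members is $\cfalse$, or is $\mnot B$ with $B\in\TT_{<\gamma}$, or steps to a member, or is a disjunction of two members, or is a conjunction with a member as a conjunct.
\end{itemize}
We put $v(A)=T_\gamma$ if $\gamma$ is least with $A\in\TT_\gamma$, and $v(A)=F_\gamma$ if $\gamma$ is least with $A\in\FF_\gamma$. Otherwise $v(A)=0$.
\end{definition}

\begin{lemma}\label{basic}
The function $v$ is well defined, takes values in $V_{\omega_1}$, and has the following properties.
\begin{enumerate}
\item It respects the connectives and is invariant under steps.
\item Suppose that each member of a set of sentences has value at most $F_\gamma$, or steps to a member, or is a disjunction of two members, or is a conjunction with a member as a conjunct. Then all members have value at most $F_\gamma$.
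\item If $A_n\to^*B_n\vee A_{n+1}$ for all $n<\omega$, then $v(A_0)=\sup_n v(B_n)$.
\end{enumerate}
\end{lemma}

The function $v$ does not depend on $\kappa$. On sentences, the choice of $\kappa$ only cuts it off.

\begin{lemma}[Truncation]\label{adequacy}
For every $\kappa>0$ and every sentence $A$, the value $M^\kappa_\PP(A)$ is $v(A)$ if the order of $v(A)$ is less than $\kappa$, and is $0$ otherwise.
\end{lemma}

\begin{theorem}[The Bound $\ez$]\label{epsilon}
Given a definitional Datalog program and a sentence $A$, one can decide whether $v(A)$ is true, false or $0$. In the first two cases the order of $v(A)$ is less than $\ez$.
\end{theorem}

\begin{lemma}\label{jumps}
Let $\alpha<\ez$. The sets $\{(\PP,A):A\in\TT_{<\omega+\alpha}\}$ and $\{(\PP,A):A\in\FF_{<\omega+\alpha}\}$ belong to $\Gamma_\alpha$, uniformly in $\alpha$.
\end{lemma}

\section{Programming with False Values}\label{lower}
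Let $\Sigma=\{a,b,\$\}$ and let $W\subseteq\Sigma^*$ be recursively enumerable. From an index of $W$ one can compute a finite alphabet $\Delta\supseteq\Sigma\cup\{\#\}$ and context-free languages $L_1,L_2\subseteq\Delta^+$ such that, with $L_3=\#\Delta^*$,
\begin{equation}\label{cfl}
u\in W\quad\Longleftrightarrow\quad L_1\cap L_2\cap uL_3\neq\emptyset .
\end{equation}
This is the classical description of the accepting computations of a Turing machine~\cite[Section 8.6]{HU79}, with the initial state symbol erased. Take grammars for $L_1,L_2,L_3$ in Greibach normal form, with disjoint nonterminals and start symbols $N_1,N_2,N_3$. If a nonterminal $N$ has no production, we give it the useless production $N\to aN$.

\begin{definition}\label{game}
In the {\em copying game} for $u\in\Sigma^*$, a single player writes words of $L_1$, $L_2$, $uL_3$, $L_1$, $L_2$, $uL_3,\ldots$ in turn. She writes them letter by letter, following leftmost derivations. Each completed word $c_1\cdots c_m$ gives a {\em row} of {\em cells} $(c_j,x_j,y_j)\in\Delta\times\mathbb N^2$.

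To write $c_j$, she selects a cell $(c_j,s_j,t_j)$ of the previous row. For the first word, the cells $(c,0,0)$ with $c\in\Delta$ are available instead. The new cells are determined by
\[
x_0=0,\quad x_j=\max(s_j,x_{j-1}+1),\qquad y_m=t_m,\quad y_j=\max(t_j,y_{j+1}+1).
\]
The move costs $\max(x_j,t_j)$. Instead of selecting a cell, she may give up, which costs $\omega$ and ends the run. The cost of a run is the supremum of the costs of its moves. We write $\nu(u)$ for the least cost of a maximal run, so that $1\leq\nu(u)\leq\omega$.
\end{definition}

\begin{lemma}\label{copying}
The ordinal $\nu(u)$ is finite if and only if $u\in W$.
\end{lemma}

We now implement this game. Let $\tau_0=o$ and $\tau_{k+1}=\tau_k\to\tau_k$. Fix $k$ and write $\tau$ for $\tau_k$. Numbers are represented at type $\tau$, using a zero $Z:\tau$, a successor $S:\tau\to\tau$, and $\vee$ for the maximum. Rows and control states have the respective types
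\[
\varrho=\tau\to(\tau\to\tau\to\tau)^{|\Delta|}\to\tau,\qquad\qquad
\sigma=\varrho\to\varrho\to\tau\to\tau ,
\]
where an exponent indicates repeated arguments. A row receives a lower bound $Q$ for the second number of its last cell, and a tuple $\bar K=(K_c)_{c\in\Delta}$. It passes the two numbers of a selected cell to $K_c$, where $c$ is the letter of that cell. A control state receives the previous row, the row under construction, and the number $x_{j-1}+1$.

A word over $\Sigma$ is represented at type $(\sigma\to\sigma)^3\to\sigma\to\sigma$. With $\bar H=H_a\,H_b\,H_{\$}$, the empty word is $\lambda\bar H\,C.\,C$, and a letter $c$ is appended by
\[
U\!\cdot c\ =\ \lambda\bar H\,C.\;U\,\bar H\,(H_c\,C).
\]
We write $[u]_k$ for the resulting representation of $u$. In the following clauses, every predicate except $\pr{cost}_k$ has $S$ and $Z$ as two additional leading parameters. They are passed on unchanged and are not shown.
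\[
\begin{array}{lcl}
\pr{lim}\ X&\leftarrow&X\vee\pr{lim}\,(S\,X)\\[2pt]
\pr{free}\ Q\,\bar K&\leftarrow&\bigwedge_{c\in\Delta}K_c\,Z\,Z\\[2pt]
\pr{nil}\ Q\,\bar K&\leftarrow&\pr{lim}\,Z\\[2pt]
\pr{add}_c\ R\,X\,Y\,Q\,\bar K&\leftarrow&K_c\,X\,(Q\vee Y)\ \wedge\ R\,(S\,(Q\vee Y))\,\bar K\\[2pt]
\pr{emit}_c\ C\,R\,R'\,X&\leftarrow&R\,Z\,\bar G\\[2pt]
\pr{turn}\ C\,R\,R'\,X&\leftarrow&C\,R'\ \pr{nil}\ (S\,Z)\\[2pt]
\pr{gen}_N\ C&\leftarrow&\bigwedge_{N\to cB_1\cdots B_r}\pr{emit}_c\,(\pr{gen}_{B_1}(\cdots(\pr{gen}_{B_r}\,C)\cdots))\\[2pt]
\pr{loop}\ U&\leftarrow&\pr{gen}_{N_1}(\pr{turn}\,(\pr{gen}_{N_2}(\pr{turn}\,(\pr{third}\,U))))\\[2pt]
\pr{third}\ U&\leftarrow&U\ \pr{emit}_a\ \pr{emit}_b\ \pr{emit}_{\$}\ (\pr{gen}_{N_3}(\pr{turn}\,(\pr{loop}\,U)))\\[2pt]
\pr{cost}_k\ U\,S\,Z&\leftarrow&\pr{loop}\ U\ \pr{free}\ \pr{nil}\ (S\,Z)
\end{array}
\]
In the clause for $\pr{emit}_c$, the component $G_d$ is $\lambda X'Y.\,\pr{lim}\,Z$ for $d\neq c$, and
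\[
G_c=\lambda X'Y.\ (X\vee X')\ \vee\ Y\ \vee\ C\,R\,\bigl(\pr{add}_c\,R'\,(X\vee X')\,Y\bigr)\,\bigl(S\,(X\vee X')\bigr).
\]
We take a separate copy of these clauses for each $k$ that is needed. The expression $\pr{cost}_k\,[u]_k$ has type $\tau_{k+2}$. The next definition makes precise the sense in which it iterates its argument $\nu(u)$ times.

\begin{definition}\label{weight}
For ordinals $\delta$ and $\gamma$, put $\delta\star_0\gamma=\delta+\gamma$, $\delta\star_1\gamma=\delta\cdot\gamma$, and $\delta\star_k\gamma=\delta^\gamma$ for $k\geq2$. {\em Weights} are nonzero countable ordinals, assigned to closed expressions as follows.
\begin{itemize}
\item $E:\tau_0$ has weight $\gamma$ if $v(E)=F_{2\cdot\gamma}$.
\item $E:\tau_{k+1}$ has weight $\gamma$ if, whenever $E':\tau_k$ has a weight $\delta$, the expression $E\,E'$ has weight $\delta\star_k\gamma$.
\end{itemize}
\end{definition}

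The next two lemmas hold in any program in which the predicates concerned have exactly the stated clauses.

\begin{lemma}\label{iterator}
For all $k$ and $u$, the expression $\pr{cost}_k\,[u]_k$ has weight $\nu(u)$.
\end{lemma}

Fix $n<\omega$. We write $\bar U$ for $U_0\cdots U_n$ and $[u]$ for $[u]_0\cdots[u]_n$, and we append letters componentwise. We add the clause
\[
\pr{test}\ \bar U\ \leftarrow\ (\pr{cost}_n\,U_n)\,(\pr{cost}_{n-1}\,U_{n-1})\cdots(\pr{cost}_0\,U_0)\,(\lambda X.\mnot\mnot X)\,(\mnot\mnot\cfalse).
\]

\begin{lemma}[Gap Lemma]\label{gap}
If $u\in W$, then $v(\pr{test}\,[u])$ is a false value of finite order. If $u\notin W$, then $v(\pr{test}\,[u])=F_{\theta_n}$.
\end{lemma}

In particular, the bound $\ez$ of Theorem~\ref{epsilon} cannot be lowered.

\section{The Expressive Power of the Minimum Model Semantics}\label{main}
A word $w=c_1\cdots c_m\in\{a,b\}^*$ is given to a program as a database $\mathsf D_w$ over individual constants $e_0,\ldots,e_m$. Its facts are $\pr{first}\,e_0$, $\pr{last}\,e_m$, and, for $1\leq i\leq m$, the facts $\pr{succ}\,e_{i-1}\,e_i$ and $\pr{is}_{c_i}\,e_i$. As usual, facts are written as clauses by means of $\approx$. We fix a constant $\pr{goal}$ of type $o$.

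\begin{theorem}[Capture Theorem]\label{capture}
Let $\kappa=\omega+\alpha<\ez$.
\begin{enumerate}
\item For every definitional Datalog program $\PP$, the set of words $w$ for which $M^\kappa_{\PP\cup\mathsf D_w}(\pr{goal})$ is true belongs to $\Gamma_\alpha$. So does the set for which it is false.
\item For every $L\subseteq\{a,b\}^*$ in $\Gamma_\alpha$ there is a definitional Datalog program $\PP$ such that
\[
w\in L\quad\Longleftrightarrow\quad M^\kappa_{\PP\cup\mathsf D_w}(\pr{goal})\neq0 .
\]
For $w\in L$, this value is true if $\alpha$ is even and false if $\alpha$ is odd.
\end{enumerate}
\end{theorem}

Thus $\kappa=\omega$ gives $\Sigma^0_1$, $\kappa=\omega+1$ gives $\Pi^0_2$, $\kappa=\omega+2$ gives $\Sigma^0_3$, and $\kappa=\omega\cdot2$ already goes beyond the arithmetical sets.

\begin{corollary}\label{classification}
Fix $\kappa>0$. Consider the problem of deciding, for a definitional Datalog program $\PP$ and a sentence $A$, whether $M^\kappa_\PP(A)$ is true, false or $0$. This problem is decidable if and only if $\kappa<\omega$ or $\kappa\geq\ez$. For $\kappa=\omega+\alpha<\ez$, the set $\{(\PP,A):M_\PP^\kappa(A)\neq0\}$ is many-one complete for $\Sigma^0_{1+\alpha}$ if $\alpha$ is even, and for $\Pi^0_{1+\alpha}$ if $\alpha$ is odd.
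\end{corollary}

By Theorem~\ref{epsilon}, the exact value of a sentence always has a finite description: it is $0$, or it is given by a sign and a Cantor normal form. Our last result determines how hard that description is to find.

\begin{theorem}[Degree Theorem]\label{degree}
Let $\kappa\geq\ez$. For definitional Datalog programs $\PP$ and constants $p,q$ of type $o$, the function $(\PP,p)\mapsto M^\kappa_\PP(p)$ and the relation $M^\kappa_\PP(p)=M^\kappa_\PP(q)$ are both Turing equivalent to $\emptyset^{(\ez)}$.
\end{theorem}

\section{Future Work}
An implementation of the whole fragment can compute exact values up to any given finite level. It can also compute the three-valued collapse for $\kappa\geq\ez$. It cannot compute the exact values in general. We have not tried to minimize type orders, and we do not know the least type order at which exact values cease to be computable, nor their degree at each fixed type order. It would also be useful to know whether a restriction such as safety makes all exact values computable.

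\appendix

\section{Proofs of Lemmas~\ref{basic} and~\ref{adequacy}}

\begin{proof}[Proof of Lemma~\ref{basic}]
Both sequences of sets increase with $\gamma$. They are disjoint, by induction on $\gamma$ with an inner induction on the finite derivation of membership in $\TT_\gamma$. If a stage adds no sentence, then no later stage does. Since there are countably many sentences, this happens at a countable stage.

Part 1 follows because $\TT_\gamma$ and $\FF_\gamma$ are fixed points of their defining conditions. For part 2, the union of the given set with $\FF_\gamma$ satisfies the condition that defines $\FF_\gamma$.

For part 3, part 1 gives $v(A_0)\geq\sup_n v(B_n)$. If the supremum is false, apply part 2 to the sentences $B_n$ and all sentences on the given reductions. If $v(A_0)=T_\gamma$, the finite derivation of $A_0\in\TT_\gamma$ passes through some $B_n$, so the supremum is at least $T_\gamma$. In the remaining case both sides are $0$.
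\end{proof}

\begin{proof}[Proof of Lemma~\ref{adequacy}]
Write $M$ for $M_\PP^\kappa$. In this proof, let $v$ denote its own truncation to $V_\kappa$. By (P3), a step preserves meaning in $M$. Thus $A\mapsto M(A)$ and $v$ both respect the connectives and are invariant under steps. We prove by induction on $\alpha<\kappa$ that $M(A)=_\alpha v(A)$ for all $A$. Assume that the two functions agree below $\alpha$.

\smallskip\noindent{\em The inequality $v(A)\sqsubseteq_\alpha M(A)$.}
If $A\in\TT_\alpha$, then $M(A)\geq T_\alpha$ by induction on the derivation; the case of a negation uses the agreement below $\alpha$. For the same reason, $\{A:M(A)\leq F_\alpha\}$ satisfies the condition that defines $\FF_\alpha$, and so it is contained in $\FF_\alpha$. These two facts and the agreement below $\alpha$ give the inequality.

\smallskip\noindent{\em The inequality $M(A)\sqsubseteq_\alpha v(A)$.}
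Define a relation $d\lhd E$ between semantic elements and closed expressions of the same type. At type $\iota$ it is equality. At type $o$ it means $d\sqsubseteq_\alpha v(E)$. At an arrow type it means that $d$ agrees below $\alpha$ with $\sem E(M)$, and that $d(e)\lhd E\,G$ whenever $e\lhd G$. The agreement below $\alpha$ also holds at type $o$, by the induction hypothesis. By induction on types, if $E\to E'$ and $d\lhd E'$, then $d\lhd E$.

Let $\mathcal J$ be the set of interpretations $I$ with $I(p)\lhd p$ for all $p$. Let $I\in\mathcal J$, and let a state $s$ and a closed substitution $\vartheta$ satisfy $s(V)\lhd V\vartheta$ for the free variables of $E$. Then
\begin{equation}\label{fundamental}
\sem E_s(I)\lhd E\vartheta .
\end{equation}
Indeed, the required agreement below $\alpha$ follows from (P1), and the rest is an induction on $E$. Application is covered by the definition of $\lhd$, abstraction by the closure under steps just noted, and the connectives by the fact that they preserve $\sqsubseteq_\alpha$. Taking $E=E_p$ shows that $T_\PP$ maps $\mathcal J$ into itself.

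All members of $\mathcal J$ agree with $M$ below $\alpha$. Let $N$ be the least upper bound of $\mathcal J$ in this class, given by (P2). Suppose that $\bar e\lhd\bar G$ componentwise and that $p\,\bar G$ is a sentence. Then $v(p\,\bar G)$ agrees below $\alpha$ with $M(p)\,\bar e$, and it is a $\sqsubseteq_\alpha$-upper bound of the values $I(p)\,\bar e$ for $I\in\mathcal J$. Hence $N(p)\,\bar e\sqsubseteq_\alpha v(p\,\bar G)$. The partial applications of $N(p)$ have the required agreement because $N$ agrees with $M$ below $\alpha$. So $N\in\mathcal J$. It follows that $T_\PP(N)\in\mathcal J$, and thus $T_\PP(N)\sqsubseteq_\alpha N$.

Obtain $N'$ from $N$ by replacing every result of order greater than $\alpha$ by $T_{\alpha+1}$. This replacement preserves every $\sqsubseteq_\beta$, so $N'$ is an interpretation. Moreover, $N'=_\alpha N$, and $N'$ is the $\sqsubseteq$-greatest member of its $=_\alpha$-class. By (P1) we have $T_\PP(N')\sqsubseteq_\alpha N'$. Whether or not this inequality is strict, $T_\PP(N')\sqsubseteq N'$ follows. By (P3), $M\sqsubseteq N'$. As $M$ and $N'$ agree below $\alpha$, we get $M\sqsubseteq_\alpha N'=_\alpha N$. Finally, (P1) and~\eqref{fundamental} give $M(A)\sqsubseteq_\alpha\sem A(N)\sqsubseteq_\alpha v(A)$.
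\end{proof}

\section{Proofs of Theorem~\ref{epsilon} and Lemma~\ref{jumps}}
Let $\Omega=\omega_1$. We use two chains $\mathbb C$. The first is $[0,\Omega]$, with $\Omega+1=\Omega$. The second is $\{0,\Omega\}$, with $x+1=x$. Pairs $x=(x^+,x^-)\in\mathbb C^2$ are ordered componentwise, and we define
\[
\begin{array}{ll}
\mathit{tt}=(0,\Omega),&\mathit{or}(x,y)=(\min(x^+,y^+),\max(x^-,y^-)),\\[2pt]
\mathit{ff}=(\Omega,0),&\mathit{and}(x,y)=(\max(x^+,y^+),\min(x^-,y^-)),\\[2pt]
\mathit{not}(x)=(x^-+1,\,x^++1),\quad&\mathit{call}(x,y)=(y^++1,\,x^-).
\end{array}
\]
An {\em estimate} is a function $r$ from sentences to $[0,\Omega]^2$ such that:
\begin{itemize}
\item $r(\ctrue)\geq\mathit{tt}$, $r(\cfalse)\geq\mathit{ff}$ and $r(\mnot B)\geq\mathit{not}(r(B))$;
\item $r(B\vee C)\geq\mathit{or}(r(B),r(C))$ and $r(B\wedge C)\geq\mathit{and}(r(B),r(C))$;
\item $r(A)\geq r(A')$ for a $\beta$-step $A\to A'$;
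\item $r(A)\geq\mathit{call}(r(A'),r(A'))$ for an unfolding step $A\to A'$.
\end{itemize}

\begin{lemma}\label{estimates}
Let $r$ be an estimate and $\gamma<\Omega$. Then $r^+(A)\leq\gamma$ implies $A\in\TT_\gamma$, and $r^-(A)\leq\gamma$ implies $A\in\FF_\gamma$. Moreover, there is an estimate $r$ with $r^+(A)<\Omega$ whenever $v(A)$ is true, and $r^-(A)<\Omega$ whenever $v(A)$ is false.
\end{lemma}
\begin{proof}
We use induction on $\gamma$. By the induction hypothesis, $\{A:r^-(A)\leq\gamma\}$ satisfies the condition that defines $\FF_\gamma$. For $r^+$, negations and unfolding steps strictly lower the bound, so they are covered by the induction hypothesis. The other cases follow by an inner well-founded induction. Indeed, by strong normalization of the simply typed $\lambda$-calculus, there is no infinite sequence of $\beta$-steps and passages to a conjunct or disjunct.

For the last claim, put $r^-(A)=\omega\cdot\gamma$ if $v(A)=F_\gamma$. Put $r^+(A)=\omega\cdot\gamma+h$ if $v(A)=T_\gamma$ and $h$ is the least height of a derivation of $A\in\TT_\gamma$. Let all other components be $\Omega$. The required inequalities follow directly from Definition~\ref{stages}.
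\end{proof}

\begin{proof}[Proof of Theorem~\ref{epsilon}]
We construct an estimate whose countable components are below $\ez$. We then show that a component of it is $\Omega$ only if the same component of every estimate is $\Omega$.

\smallskip\noindent{\em Step 1: a model in which arguments are supplied twice.}
For either chain $\mathbb C$, let $O_\iota=U_\PP$ with the discrete order, and let $O_o=\mathbb C^2$. Let $O_{\rho\to\pi}$ consist of the monotone maps $O_\rho\times O_\rho\to O_\pi$ that preserve suprema of increasing $\omega$-sequences in the first argument, ordered pointwise. The second copy of an argument is the one used under a successor.

An environment $\eta$ assigns a pair $(x,x')$ to each variable and predicate constant, and $\eta^\downarrow$ replaces each such pair by $(x',x')$. The value $\est E\eta$ of a variable or predicate constant is its first component. Individual constants denote themselves. Truth constants, equality, $\wedge$ and $\vee$ are interpreted by means of $\mathit{tt}$, $\mathit{ff}$, $\mathit{and}$ and $\mathit{or}$. The remaining cases, including an auxiliary construct $\mathsf{call}$, are
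\[
\begin{array}{ll}
\est{E\,G}\eta=\est E\eta\,(\est G\eta,\est G\eta^\downarrow),\quad&
\est{\lambda V.E}\eta\,(x,x')=\est E\eta[V\mapsto(x,x')],\\[2pt]
\est{\mnot E}\eta=\mathit{not}(\est E\eta^\downarrow),&
\est{\mathsf{call}\,E}\eta=\mathit{call}(\est E\eta,\est E\eta^\downarrow).
\end{array}
\]
By induction on $E$, the value is well defined, is monotone in $\eta$, and preserves suprema of increasing $\omega$-sequences in the first components of $\eta$. The point is that the only discontinuous operation, the successor, is applied to values that depend on $\eta^\downarrow$ alone. Another induction gives
\[
\est{E[G/V]}\eta=\est E\eta[V\mapsto(\est G\eta,\est G\eta^\downarrow)],
\]
so $\beta$-steps preserve values.

For assignments $X,X'$ to the predicate constants, put
\[
\Phi(X,X')(p)=\est{\lambda\bar V.\,\mathsf{call}\,(E_p\,\bar V)}(X,X'),
\]
where $E_p\,\bar V$ has type $o$. Let $X_0$ be the greatest assignment. Given $X_j$, let $X_{j+1,0}$ be the least assignment, and put
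\[
X_{j+1,i+1}=\Phi(X_{j+1,i},X_j),\qquad X_{j+1}=\sup_{i<\omega}X_{j+1,i}.
\]
By continuity, $X_{j+1}=\Phi(X_{j+1},X_j)$. By monotonicity, $X_{j+1}\leq X_j$ for all $j<\omega$. Hence $\Phi(X_j,X_j)\leq X_j$ for all $j$. Over the first chain, $r_j(A)=\est A(X_j,X_j)$ is therefore an estimate. We write $b_j(A)$ for the corresponding value over the second chain.

\smallskip\noindent{\em Step 2: bounding these estimates.}
Consider simply typed $\lambda$-terms with well-founded syntax trees, first-order constants, and a constructor $\sup$ that takes countably many arguments of type $o$. Tait's theorem~\cite{Tai65} says that such a term, if it has height below $\ez$ and involves finitely many types, has a normal form of height below $\ez$ with the same value.

We recall the reason. Measure a redex by the number of arrows in the type of its abstraction, and let $k$ be the largest measure. Transform a term recursively, by transforming its immediate subterms and then contracting the root if it is a redex of measure $k$. Only redexes of smaller measure remain. Heights satisfy $|t[s/x]|\leq|s|+|t|$, so a height $\gamma$ becomes at most $3^\gamma$. Finitely many such passes give the normal form.

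If we replace each variable by two variables, the equations of Step~1 translate every expression into a finite term. Each $X_{j+1}(p)$ is then given by the term $\lambda\bar x.\sup_i X_{j+1,i}(p)\,\bar x$. By induction on $j$, these terms have height below $\omega^2$. Thus $r_j(A)$ and $b_j(A)$ are the values, over the two chains, of one closed term of type $o$. This term has height below $\omega^2$ and involves finitely many types. It may be evaluated in the hierarchy of all functions: the logical relation that is the identity at the base types shows that its value is unchanged.

The normal form of the term is a tree of constants and $\sup$, of some height $h<\ez$. By induction on this tree, each component of $r_j(A)$ is either $\Omega$ or at most $h$. The map that sends countable ordinals to $0$ and fixes $\Omega$ commutes with all the constants and with countable suprema. Consequently:
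\begin{equation}\label{dichotomy}
b_j^\pm(A)=0\quad\Longrightarrow\quad r_j^\pm(A)<\ez .
\end{equation}

Over the second chain all domains are finite. We can therefore compute an $m$ such that $X_{m+1}=X_m$ over that chain. Call this assignment $Y$. It is reached by finitely many iterations of $\Phi(\cdot,Y)$ from the least assignment.

\smallskip\noindent{\em Step 3: comparison with an arbitrary estimate.}
Let $r$ be an estimate. We claim that
\begin{equation}\label{complete}
b_m^\pm(A)=\Omega\quad\Longrightarrow\quad r^\pm(A)=\Omega .
\end{equation}
For $\alpha<\Omega$, define relations $\prec_\alpha$ between elements of the finite model and closed expressions, by recursion on types. At type $\iota$ they are equality. At type $o$, the relation $x\prec_\alpha A$ means that, for each sign, $x^\pm=\Omega$ implies $r^\pm(A)\geq\alpha$. Say that a pair $(x,x')$ {\em $\alpha$-matches} $G$ if $x\prec_\alpha G$ and $x'\prec_\beta G$ for all $\beta<\alpha$. At an arrow type, $f\prec_\alpha E$ means that $f(x,x')\prec_\alpha E\,G$ whenever $(x,x')$ $\alpha$-matches $G$.

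Suppose that $\eta$ $\alpha$-matches a closed substitution $\vartheta$, meaning that $\eta(V)$ $\alpha$-matches $V\vartheta$ for each free variable and $\eta(p)$ $\alpha$-matches $p$ for each predicate constant. Then $\eta^\downarrow$ $\beta$-matches $\vartheta$ for every $\beta<\alpha$. We show by induction on $E$, for all $\alpha$ at once, that
\begin{equation}\label{match}
\est E\eta\prec_\alpha E\vartheta .
\end{equation}
For an application, the observation about $\eta^\downarrow$ shows that $(\est G\eta,\est G\eta^\downarrow)$ $\alpha$-matches $G\vartheta$. For an abstraction, we use that $r$ does not increase along a $\beta$-step. For a negation, suppose that $(\est E\eta^\downarrow)^\mp=\Omega$. Then $r^\mp(E\vartheta)\geq\beta$ for all $\beta<\alpha$, and so $r^\pm(\mnot E\vartheta)\geq r^\mp(E\vartheta)+1\geq\alpha$. The other cases are immediate.

We now prove $Y(p)\prec_\alpha p$ for all $p$ by induction on $\alpha$. The least assignment is related by $\prec_\alpha$ to the predicate constants. Suppose that an assignment $X$ is so related. Then $(X(p),Y(p))$ $\alpha$-matches $p$ for each $p$, by the induction hypothesis. Apply~\eqref{match} to $E_p\,\bar V$ and use the inequality for an unfolding step. This gives $\Phi(X,Y)(p)\prec_\alpha p$: the negative component is immediate, and the positive one is treated as in the case of negation. After finitely many iterations we reach $Y$. Now~\eqref{match} gives $b_m(A)\prec_\alpha A$ for all $\alpha<\Omega$, which is~\eqref{complete}.

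\smallskip\noindent{\em Conclusion.}
If $v(A)$ is true, then some estimate has $r^+(A)<\Omega$ by Lemma~\ref{estimates}, so $b_m^+(A)=0$ by~\eqref{complete}. If $b_m^+(A)=0$, then $v(A)$ is true and has order below $\ez$, by~\eqref{dichotomy} and Lemma~\ref{estimates}. The same holds for falsity and $b_m^-$. Since $b_m(A)$ is computable, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{jumps}]
We use effective transfinite recursion on $\alpha$. For finite $\kappa$ all semantic domains are finite, so $M_\PP^\kappa$ is computable uniformly in $\PP$ and $\kappa$. By Lemma~\ref{adequacy}, the sets $\TT_{<\omega}$ and $\FF_{<\omega}$ are recursively enumerable. This is the case $\alpha=0$. At a limit $\alpha$, the two sets are effective unions of the earlier ones, and so belong to $\Gamma_\alpha$.

For the successor case, put $\gamma=\omega+\alpha$. Let $A[d]$ be the finite positive Boolean formula obtained by expanding $A$ to depth $d$, following steps and binary connectives. Truth constants and negated sentences are leaves, and any other sentence remaining at depth $d$ is replaced by $\cfalse$. Then $A\in\TT_\gamma$ if and only if some $A[d]$ is true when each leaf $\mnot B$ is read as ``$B\in\FF_{<\gamma}$''.

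The complement of $\FF_\gamma$ is generated by the same finitary rules as $\TT_\gamma$, starting from $\ctrue$ and the sentences $\mnot B$ with $B\notin\TT_{<\gamma}$. So $A\in\FF_\gamma$ if and only if every $A[d]$ is false when $\mnot B$ is read as ``$B\notin\TT_{<\gamma}$''.

In both descriptions, the condition on $d$ is a finite positive combination of conditions in $\Gamma_\alpha$. One of the two quantifiers over $d$ preserves $\Gamma_\alpha$, and the other leads to $\Gamma_{\alpha+1}$. Hence $\TT_{<\gamma+1}=\TT_\gamma$ and $\FF_{<\gamma+1}=\FF_\gamma$ belong to $\Gamma_{\alpha+1}$, uniformly.
\end{proof}

\section{Proofs of Lemmas~\ref{copying}, \ref{iterator} and~\ref{gap}}

\begin{proof}[Proof of Lemma~\ref{copying}]
Let $u\in W$, and let $c_1\cdots c_m$ belong to the intersection in~\eqref{cfl}. The player writes this word in every round. From the second round on, she always selects the cell in the position that she is writing. Every row then consists of the cells $(c_j,j,m-j)$, and the run costs $m$.

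Conversely, consider a maximal run of finite cost $n$. The player never gives up. Since $x_j\geq j$, no word gets more than $n$ letters, so infinitely many rows are completed. All their numbers are at most $2n$.

Order $\Delta\times\{0,\ldots,2n\}^2$ by putting $(c,x,y)\leq(c',x',y')$ if $c=c'$, $x\leq x'$ and $y\leq y'$. Let $P_i$ be the upward closure of the $i$-th row in this finite poset. Every new cell lies above the cell selected for it, so $P_{i+1}\subseteq P_i$. Hence the sets $P_i$ are eventually equal.

Along a row, the first numbers strictly increase and the second ones strictly decrease. The cells of row $i$ are therefore exactly the minimal elements of $P_i$, and their first numbers determine their sequence. So the words are eventually equal. Their eventual value belongs to $L_1\cap L_2\cap uL_3$, and $u\in W$ by~\eqref{cfl}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{iterator}]
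Let $S:\tau_{k+1}$ have weight $\gamma$ and let $Z:\tau_k$ have weight $\delta$. For $i\leq\omega$ put $d_i=\delta\star_k(\gamma\star_{k+1}i)$. By Definition~\ref{weight}, it suffices to show that $\pr{cost}_k\,[u]_k\,S\,Z$ has weight $d_{\nu(u)}$.

\smallskip\noindent{\em Numerals.}
The ordinal $d_i$ is $\delta+\gamma\cdot i$ if $k=0$, is $\delta\cdot\gamma^i$ if $k=1$, and is $\delta^{\gamma^i}$ if $k\geq2$. In each case $d_0=\delta$ and $d_{i+1}=d_i\star_k\gamma$, and the sequence is nondecreasing with supremum $d_\omega$.

Consider arguments $\bar E=E_{k-1}\cdots E_0$, where $E_j:\tau_j$ has a weight $\delta_j$, and put
\[
g(d)=\delta_0\star_0(\delta_1\star_1(\cdots(\delta_{k-1}\star_{k-1}d)\cdots)).
\]
An expression $E:\tau_k$ has weight $d$ if and only if $v(E\,\bar E)=F_{2\cdot g(d)}$ for all such choices. The function $g$ is nondecreasing and preserves nonempty suprema.

Call an expression of type $\tau_k$ and weight $d_i$ a {\em numeral for} $i$. Then $Z$ is a numeral for $0$, and $S$ turns a numeral for a finite $i$ into one for $i+1$. The disjunction of numerals for $i$ and $j$ is a numeral for $\max(i,j)$.

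Now fix $\bar E$ and put $f(i)=F_{2\cdot g(d_i)}$. This function is nondecreasing, and $f(\omega)=\sup_{i<\omega}f(i)$. By Lemma~\ref{basic}(3), $v(\pr{lim}\,Z\,\bar E)=f(\omega)$. We must show that the sentence $A=\pr{cost}_k\,[u]_k\,S\,Z\,\bar E$ has value $f(\nu(u))$.

\smallskip\noindent{\em Rows.}
In the notation of Definition~\ref{game}, represent a complete or partial row by
\[
R=\pr{add}_{c_m}\,(\cdots(\pr{add}_{c_1}\,\pr{nil}\,X_1\,Y_1)\cdots)\,X_m\,Y_m,
\]
where $X_j$ is a numeral for $x_j$ and $Y_j$ is a numeral for $t_j$. Expand $R\,Z\,\bar K\,\bar E$ by following steps and splitting conjunctions. The last cell receives $Z\vee Y_m$, a numeral for $y_m$, and passes on a numeral for $y_m+1$. Continuing backwards, we obtain one conjunct $K_{c_j}\,X_j\,Y_j'\,\bar E$ for each cell, where $Y_j'$ is a numeral for $y_j$. The final conjunct is $\pr{lim}\,Z\,\bar E$. In the same way, $\pr{free}$ offers the cells $(c,0,0)$.

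\smallskip\noindent{\em Positions.}
Represent a position of the game by a sentence $C\,R\,R'\,X\,\bar E$. Here $R$ is the previous row, $R'$ is the partial row, and $X$ is a numeral for $x_{j-1}+1$, where $j$ is the next place to be written. The expression $C$ lists the pending letters, nonterminals and changes of row, by means of $\pr{emit}$, $\pr{gen}$ and $\pr{turn}$. It ends in $\pr{loop}\,[u]_k$ or $\pr{third}\,[u]_k$. The sentence $A$ reduces to the initial position.

In head position, $[u]_k\,\pr{emit}_a\,\pr{emit}_b\,\pr{emit}_{\$}\,C'$ reduces to the list of the letters of $u$ followed by $C'$. The predicate $\pr{turn}$ starts a new row. Every production begins with a letter, so each branch of the expansion of a position reaches some $\pr{emit}_c$ after finitely many steps. By the description of rows, a position thus expands into a finite conjunction whose conjuncts correspond to the available moves:
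\begin{itemize}
\item Giving up yields $\pr{lim}\,Z\,\bar E$, which has value $f(\omega)$.
\item Selecting a cell $(c_j,s_j,t_j)$ yields, through $G_{c_j}$, a disjunction of three sentences. The first two have values $f(x_j)$ and $f(t_j)$. The third represents the next position.
\end{itemize}

\smallskip\noindent{\em The value.}
Take a maximal run of cost $\nu(u)$. Collect the sentences met in following it, together with all their disjuncts. Lemma~\ref{basic}(2) applies to this set and gives $v(A)\leq f(\nu(u))$.

For the converse, construct a maximal run by always choosing a conjunct of least value. By Lemma~\ref{basic}(1), all sentences met, and all their disjuncts, have value at most $v(A)$. So $f(i)\leq v(A)$ for the cost $i$ of each move. Since $f$ preserves nonempty suprema, the same holds for the cost of the run, which is at least $\nu(u)$. Hence $f(\nu(u))\leq v(A)$.
\end{proof}

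\begin{proof}[Proof of Lemma~\ref{gap}]
Put $\nu_0=\nu(u)$ and $\nu_{i+1}=\nu(u)^{\nu_i}$. Each $\pr{cost}_k\,[u]_k$ has type $\tau_{k+2}$ and weight $\nu(u)$. Applying Definition~\ref{weight} $n$ times, we find that
\[
(\pr{cost}_n\,[u]_n)\cdots(\pr{cost}_0\,[u]_0)
\]
has type $\tau_2$ and weight $\nu_n$. The expressions $\lambda X.\mnot\mnot X$ and $\mnot\mnot\cfalse$ both have weight $1$. Therefore $v(\pr{test}\,[u])=F_{2\cdot(1+\nu_n)}$. If $u\in W$, this order is finite by Lemma~\ref{copying}. Otherwise $\nu(u)=\omega$, and the order is $2\cdot(1+\theta_n)=\theta_n$.
\end{proof}

\section{Proofs of Theorems~\ref{capture} and~\ref{degree} and Corollary~\ref{classification}}

\begin{proof}[Proof of Theorem~\ref{capture}]
Part 1 follows from Lemmas~\ref{adequacy} and~\ref{jumps}. For part 2, let $w\mapsto\varphi_w$ be a computable map to codes of level $\alpha$ that defines $L$.

We let certain words over $\Sigma$ {\em carry} codes. The word $w\$$ carries $\varphi_w$. If $u$ carries a code of positive level, then $ua^i\$$ carries the $i$-th member of its sequence. A word carries at most one code. If that code has level $0$, then no proper extension of the word carries a code. Let $W$ be the set of words that carry a true code of level $0$. It is recursively enumerable.

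Choose $n$ with $\theta_n\geq\kappa$, and write $\theta$ for $\theta_n$. The program $\PP$ consists of the clauses of Section~\ref{lower} for $W$ and $n$, together with
\[
\begin{array}{lcl}
\pr{some}\ P\,\bar U&\leftarrow&P\,(\bar U\!\cdot\$)\ \vee\ \pr{some}\ P\,(\bar U\!\cdot a)\\[2pt]
\pr{even}\ \bar U&\leftarrow&\mnot(\pr{test}\,\bar U)\ \vee\ \pr{some}\,(\lambda\bar U'.\mnot(\pr{odd}\,\bar U'))\,\bar U\\[2pt]
\pr{odd}\ \bar U&\leftarrow&\pr{some}\,(\lambda\bar U'.\mnot(\pr{even}\,\bar U'))\,\bar U\\[2pt]
\pr{read}\ I\,\bar U&\leftarrow&\pr{last}\,I\ \wedge\ \mathit{root}\,(\bar U\!\cdot\$)\\[2pt]
\pr{read}\ I\,\bar U&\leftarrow&\exists J\,\bigl(\pr{succ}\,I\,J\wedge\pr{is}_c\,J\wedge\pr{read}\,J\,(\bar U\!\cdot c)\bigr)\qquad(c=a,b)\\[2pt]
\pr{goal}&\leftarrow&\exists I\,(\pr{first}\,I\wedge\pr{read}\,I\,[\epsilon]).
\end{array}
\]
Here $\epsilon$ is the empty word, and $\mathit{root}$ is $\pr{even}$ or $\pr{odd}$ according to the parity of $\alpha$. Work in $\PP\cup\mathsf D_w$. Database atoms have value $T_0$ or $F_0$, so induction along the word gives $v(\pr{goal})=v(\mathit{root}\,[w\$])$.

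By Lemma~\ref{gap}, every $\pr{test}\,[u]$ is false, so every $\pr{even}\,[u]$ is true. By Lemma~\ref{basic}(3), every $\pr{odd}\,[u]$ is then false. Let $t(u)$, $p(u)$ and $q(u)$ be the respective orders of these three values. Lemma~\ref{basic} gives
\begin{equation}\label{orders}
p(u)=\min\Bigl(t(u),\ \min_i q(ua^i\$)\Bigr)+1,\qquad q(u)=\sup_i\bigl(p(ua^i\$)+1\bigr).
\end{equation}
If $u$ carries a code of level $\beta$, let $h(u)$ be $p(u)$ for even $\beta$ and $q(u)$ for odd $\beta$.

\smallskip\noindent{\em If the code is true, then $h(u)<\omega+\beta$.}
We use induction on $\beta$. For $\beta=0$ we have $u\in W$, so $t(u)$ and $p(u)$ are finite. For odd $\beta$, every $p(ua^i\$)$ is less than $\omega+(\beta-1)$, so $q(u)\leq\omega+(\beta-1)$. For even $\beta>0$, some $q(ua^i\$)$ is less than $\omega+\beta'$ with $\beta'<\beta$, so $p(u)\leq\omega+\beta'$.

\smallskip\noindent{\em If $h(u)<\theta$, then the code is true.}
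First note that, for any word $u$, if $p(u)$ or $q(u)$ is less than $\theta$, then $u$ or one of its extensions belongs to $W$. This follows from~\eqref{orders} by induction on that ordinal, because $t(u)=\theta$ outside $W$. Now use induction on $\beta$. For $\beta=0$, the member of $W$ just found must be $u$ itself. For odd $\beta$, all $p(ua^i\$)$ are less than $\theta$, so all members of the sequence are true. For even $\beta>0$ we have $u\notin W$, so some $q(ua^i\$)$ is less than $\theta$, and some member is true.

\smallskip
Thus $v(\pr{goal})$ has order less than $\kappa$ if $w\in L$, and order at least $\theta\geq\kappa$ otherwise. It is true for even $\alpha$ and false for odd $\alpha$. Lemma~\ref{adequacy} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{classification}]
For finite $\kappa$ all semantic domains are finite. For $\kappa\geq\ez$, Lemma~\ref{adequacy} and Theorem~\ref{epsilon} show that $M_\PP^\kappa(A)=v(A)$, and that one can decide whether this value is true, false or $0$. Every other $\kappa$ has the form $\omega+\alpha$ with $\alpha<\ez$. Membership in $\Gamma_\alpha$ then follows from Lemmas~\ref{adequacy} and~\ref{jumps}. Hardness follows by applying Theorem~\ref{capture}(2) to a complete set. In particular, the problem is undecidable.
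\end{proof}

\begin{proof}[Proof of Theorem~\ref{degree}]
We have $M^\kappa_\PP(p)=v(p)$. To compute this value from $\emptyset^{(\ez)}$, first use Theorem~\ref{epsilon} to decide whether it is true, false or $0$. If it is not $0$, its order is below $\ez$. For each $\gamma<\ez$, the oracle decides whether the order is less than $\gamma$: directly if $\gamma$ is finite, and by Lemma~\ref{jumps} otherwise. We enumerate Cantor normal forms until we find $\gamma$ such that the order is less than $\gamma+1$ but not less than $\gamma$. Thus $\emptyset^{(\ez)}$ computes the function, and the function decides the relation.

It remains to reduce $\emptyset^{(\ez)}$ to the relation. Translate a membership question into a code $\varphi$ of even level $\alpha<\ez$. Carry out the construction in the proof of Theorem~\ref{capture} for this $\alpha$, with $\varphi_w=\varphi$ for all $w$ and with $\theta\geq\omega+\alpha$. Every part of the construction is effective. Add the database $\mathsf D_\epsilon$ and the clause
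\[
\pr{late}\leftarrow\mnot(\pr{test}\,[\epsilon]).
\]
Since $\epsilon\notin W$, we have $v(\pr{late})=T_{\theta+1}$. If $\varphi$ is true, then $v(\pr{goal})$ has order less than $\theta$. If $\varphi$ is false, this order is at least $\theta$. By~\eqref{orders} it is also a successor ordinal not exceeding $\theta+1$. As $\theta$ is a limit, $v(\pr{goal})=T_{\theta+1}$. Hence $\varphi$ is false if and only if $\pr{goal}$ and $\pr{late}$ have the same value in the minimum model.
\end{proof}

\end{document}
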